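# A Square-Root Law for the Number of Targets in Column Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-target column selection, $k$ of the $n$ columns of a dictionary are chosen to approximate all the columns of a target matrix. We ask how many linear combinations of the targets are needed to make a near-optimal choice. The best previous sketches use a number proportional to $k$. We show that $O(\sqrt{k\log n}/\epsilon^2)$ random combinations suffice, for every dictionary and every target, to select $2k$ columns whose error is within a factor $1+\epsilon$ of the best $k$ columns. Both the factor 2 and the square root are optimal, already for dictionaries of polynomial size. With $(2-\epsilon)k$ columns, more than $k^{1-\epsilon}$ combinations are needed. With any constant multiple of $k$ columns, more than $(k\log n)^{1/2-\epsilon}$ are needed. The lower bounds allow adaptive choices, unlimited computation, and superpolynomial approximation factors.

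## 1 Introduction

A dictionary $X$ of size $m\times n$ and a target $Y$ of size $m\times N$ are given. For a selection $S$ of columns of $X$, let $P_S$ be the orthogonal projection on their span. The residual of $S$, its error, and the optimal error are:

$$Y_S=(I-P_S)Y,\qquad E(S)=\|Y_S\|_F^2,\qquad e^*=\min_{|S|\le k}E(S). \tag{1}$$

Two cases are classical:

- For $N=1$ this is best subset regression (Furnival and Wilson 1974), which is NP-hard (Natarajan 1995).
- For $X=Y$ it is the column subset selection problem.

Greedy methods for the general case appear in, e.g., (Tropp, Gilbert, and Strauss 2006; Farahat, Ghodsi, and Kamel 2013; Altschuler et al. 2016). Wan and Schweitzer (2021) gave optimal and bounded sub-optimal search algorithms, guided by the eigenvalues of the residual. Their motivation is the informal observation that many targets cannot be handled by solving single-target problems. This raises a quantitative question. If one target is not enough, how many are?

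The answer is known when there is no error: a single random combination $Yg$ identifies an exact joint representation (Mishali and Eldar 2008). When $e^*>0$ the best general tool is the projection-cost preserving sketch of (Cohen et al. 2015), applied to (1) in (Altschuler et al. 2016). It replaces $Y$ by $O(k/\epsilon^2)$ random combinations, or by $\lceil k/\epsilon\rceil$ principal components, and loses a factor $1+\epsilon$. Cohen et al. point out that order $k$ is unavoidable for general constrained low-rank approximation, and they go below it for $k$-means. We know of no earlier bound below order $k$ for (1) with an arbitrary dictionary.

The closest result of a square-root type is in (Amsel et al. 2025). There, a matrix is approximated from a finite family $\mathcal F$ of matrices with $\tilde O(\sqrt{\log|\mathcal F|})$ products by the matrix and by its transpose. The same paper shows that $\Omega(\log|\mathcal F|)$ products are needed without the transpose. In our problem the transpose is not used, and the output is a set of columns whose coefficients remain free.

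Our hard targets, a hidden row and a hidden dense matrix, resemble those of Amsel et al. The new difficulty is the dictionary. It must express exponentially many subspaces with polynomially many columns, and mixing columns from different subspaces must give almost no advantage.

### 1.1 The main contributions

- A reduction from any number of targets to two problems with $O(\sqrt{k\log n}/\epsilon^2)$ targets each. It works with any exact or approximate solver and assumes nothing about $X$ or $Y$.
- A sharp threshold at $2k$ columns, below which the known linear bound has the optimal exponent.
- A proof that the exponent $1/2$ is optimal for every budget $Ck$ with constant $C\ge2$.

Table 1 summarizes the results.

| Columns returned | Previous upper bound | Combinations needed |
|---|---|---|
| $Ck$, $1\le C<2$ | $O(k)$ | $k^{1-o(1)}$ |
| $Ck$, $C\ge 2$ | $O(k)$ | $k^{1/2\pm o(1)}$ |

Table 1: The worst case over dictionaries of polynomial size, for constant $C$ and any constant approximation factor greater than 1.

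## 2 The algorithm

Let $\alpha\ge1$ and $k\le k'\le n$. An *$(\alpha,k')$-solver* returns at most $k'$ columns whose error is at most $\alpha$ times that of the best $k$ columns. For example, the optimal search of (Wan and Schweitzer 2021) is a $(1,k)$-solver. The algorithm in Figure 1 calls a solver twice.

```
Input:  a dictionary X, a target Y, integers k and q, a solver.
Output: a selection T of columns of X.
1  for j = 1, 2 do
2      Draw an N x q matrix G_j with independent N(0, 1/q) entries.
3      Run the solver on (X, Y G_j, k). Call its output S_j.
4  end
5  Return T, the union of S_1 and S_2.
```

Figure 1: The two-sketch algorithm.

When $q\ll k$, each of $S_1,S_2$ may overfit its sketch and be very poor for $Y$. However, the overfitting of $S_1$ is confined to few directions. Hiding $d$ large singular values of a residual from $q$ random combinations has probability $e^{-\Omega(dq)}$, and there are only $e^{O(k\log n)}$ selections. So $d\approx(k\log n)/q$ directions remain. The second sketch sees all of them once $q\gg d$.

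## 3 The number of targets

We first state the guarantees of the algorithm. Let $\epsilon\in(0,1]$, and let $d,q$ be integers satisfying:

$$d\ge\sqrt{k'\ln(en/k')},\qquad q\ge 1600\,d/\epsilon^2. \tag{2}$$

**Theorem 1 (the reduction)** *For every $X$ and $Y$, the algorithm with an $(\alpha,k')$-solver returns at most $2k'$ columns, and with probability at least $1-5e^{-d}$:*
$$E(T)\le(1+\epsilon)\,\alpha\,e^*.$$

For an additive guarantee, of the kind given by the weighted search of (Wan and Schweitzer 2021), one call is enough.

**Theorem 2 (the additive variant)** *With a $(1,k)$-solver, $E(S_1)\le e^*+\epsilon\|Y\|_F^2$ with probability at least $1-3e^{-d}$.*

### 3.1 Three lower bounds

A *query algorithm* knows $X$ and $k$, and learns about $Y$ by requesting combinations $Yg$. It may be randomized, may choose each $g$ after seeing the earlier answers, and has unlimited computing power. The algorithm of Figure 1 makes $2q$ non-adaptive queries.

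Each theorem below concerns a sequence of instances with $k\to\infty$. The constants $\epsilon\in(0,1/2)$, $C\ge1$ and $\beta\in[0,1]$ are arbitrary, and implicit constants may depend on them.

**Theorem 3 (the threshold)** *There are dictionaries with $n\le k^{1+\epsilon}$, and random targets, with the following property. If a query algorithm makes at most $k^{1-\epsilon}$ queries and returns a selection $T$ of at most $(2-\epsilon)k$ columns, then with probability $1-o(1)$:*
$$E(T)>2^{k^{\Omega(1)}}e^*.$$

**Theorem 4 (the square root)** *There are dictionaries with $\ln n=\Theta(k^\beta\ln k)$, and random targets, with the following property. If a query algorithm makes at most $(k\ln n)^{1/2-\epsilon}$ queries and returns a selection $T$ of at most $Ck$ columns, then with probability $1-o(1)$:*
$$e^*\le2^{-k^{\Omega(1)}}\|Y\|_F^2\qquad\text{and}\qquad E(T)\ge(1-\epsilon)\|Y\|_F^2. \tag{3}$$

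The choice $\beta=0$ gives dictionaries of polynomial size. Larger $\beta$ shows that the exponent of $\log n$ is also correct, up to the point where $\sqrt{k\log n}$ reaches $k$. By (3), the square root is needed in Theorem 2 as well.

One might hope to do better by reading all of $Y$ before choosing the combinations, as principal components do. The last theorem shows that this does not improve the exponent in the reduction.

**Theorem 5 (data-dependent sketches)** *There are pairs $X,Y$ with $\ln n=\Theta(k^\beta\ln k)$ and the following property. For every matrix $G$ with at most $(k\ln n)^{1/2-\epsilon}$ columns there is a selection $S(G)$ of $k$ columns that is within a factor $1+o(1)$ of optimal for the target $YG$. Yet (3) holds for every union $T$ of at most $C$ selections $S(G)$.*

Section 4 constructs the dictionaries, and Section 5 proves the five theorems.

## 4 The hard dictionaries

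We build one dictionary in which every bounded $p\times D$ matrix $W$ is almost spanned by some $k$ columns. These columns spell out a redundant encoding of $W$, and their coefficients encode a vector $g$. Linear checks force the columns to work together, and their combination gives $Wg$ up to rounding.

Two known ideas are used. Multiplying polynomial encodings point by point comes from packed secret sharing (Franklin and Yung 1992). The matrices of Lemma 2 form a lossless rank condenser; see (Gabizon and Raz 2008; Forbes and Guruswami 2015).

The parameters are positive integers $\mu,h,p,J,\tau$, a number $\eta\in(0,1/4]$ with $1/\eta$ an integer, and a flag $\omega\in\{0,1\}$. Set:

$$\begin{aligned}
&D=h^\mu,\qquad \rho=2\mu h/\eta,\qquad s=\rho^\mu,\qquad b=2h+2\mu\rho,\\
&\ell=1+pb,\qquad r=\lceil\ell/\tau\rceil,\qquad w=J+(J\tau+2)/\eta,\\
&k=sr,\qquad n=k(2\ell+1)^w.
\end{aligned} \tag{4}$$

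### 4.1 Two encodings

Let $\mathcal P_j$ be the space of real polynomials in $\mu$ variables with degree less than $j$ in each variable. Define the grids $H=\{0,\dots,h-1\}^\mu$ and $\Gamma=\{0,\dots,\rho-1\}^\mu$, of sizes $D$ and $s$. We index the coordinates of $\mathbf R^D$ by $H$.

Every function on $H$ has a unique interpolant in $\mathcal P_h$. A product of two such interpolants lies in $\mathcal P_{2h}$, which has dimension $2^\mu D$.

**Lemma 1**

a. *A nonzero element of $\mathcal P_{2h}$ vanishes on at most $\eta s$ points of $\Gamma$.*

b. *If the values of $f\in\mathcal P_h$ on $H$ are integers of magnitude at most $4^h$, then its values on $\Gamma$ are integers of magnitude less than $2^b$.*

**Proof:** The total degree in Part a is less than $2\mu h=\eta\rho$, so the claim is the Schwartz–Zippel lemma (Schwartz 1980).

For Part b take first one variable, with integer values of magnitude at most $B$ at $0,\dots,h-1$. Newton's formula gives $f(x)=\sum_{j<h}\binom xj\Delta^jf(0)$, where the forward difference $\Delta^jf(0)$ is an integer of magnitude at most $2^jB$. At an integer $x\ge0$, the value $f(x)$ is therefore an integer of magnitude at most $3^xB$. Applying this to one variable at a time gives the bound $3^{\mu\rho}4^h<2^b$. ■

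A subspace is *rational* if it has a basis of rational vectors.

**Lemma 2** *There are matrices $R_1,\dots,R_r\in\{0,1\}^{w\times\ell}$ such that, for every rational subspace $L\subseteq\mathbf R^\ell$ of dimension at most $J$, at least $(1-\eta)r$ of them are injective on $L$.*

**Proof:** Draw the matrices uniformly and independently, and consider them modulo 2. The space $\mathbf F_2^\ell$ has at most $2^{J\ell}$ subspaces of dimension at most $J$. On each of them a given $R_i$ fails to be injective with probability at most $2^{J-w}$. Since $\ell\le\tau r$, the probability that some subspace has more than $\eta r$ failures is at most
$$2^{J\ell}\,2^r\,2^{(J-w)\eta r}\le2^{-r}<1.$$
Fix matrices for which this does not happen.

The lattice $L\cap\mathbf Z^\ell$ has rank at most $J$, so its reduction $\bar L$ modulo 2 has dimension at most $J$. If $R_i$ is not injective on $L$, then by rationality it annihilates a nonzero integer vector of $L$ whose entries have greatest common divisor 1. This vector is nonzero modulo 2. Hence $R_i$ also fails on $\bar L$. ■

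### 4.2 The columns

Define a linear map $\mathrm{dec}:\mathbf R^\ell\to\mathbf R^{1+p}$ as follows. It keeps the first coordinate. It splits the others into $p$ groups of size $b$, and replaces each group $(x_0,\dots,x_{b-1})$ by $\sum_i2^ix_i$.

Let $\mathcal C$ be the space of tuples $\zeta=(\zeta_v)_{v\in\Gamma}$, with $\zeta_v\in\mathbf R^\ell$, for which there is $F=(F_0,F_1,\dots,F_p)\in\mathcal P_h\times\mathcal P_{2h}^{\,p}$ satisfying:
$$\mathrm{dec}(\zeta_v)=F(v)\quad\text{for all }v\in\Gamma.$$
By Lemma 1a, $F$ is unique and depends linearly on $\zeta$. Define two linear maps on $\mathcal C$:

$$\begin{aligned}
\Phi(\zeta)&=(R_i\zeta_v)_{v\in\Gamma,\ i\le r}\ \in\mathbf R^{kw},\\
\pi(\zeta)&=\Big(\omega\,\big(F_0(z)\big)_{z\in H},\ \ \big(2^{-h}\textstyle\sum_{z\in H}F_j(z)\big)_{j=1}^{p}\Big)\in\mathbf R^{D+p}.
\end{aligned}$$

The common kernel of the $R_i$ is rational, and by Lemma 2 it contains no rational line. So $\Phi$ is injective, and there is a linear map $\Pi:\mathbf R^{kw}\to\mathbf R^{D+p}$ with $\Pi\Phi=\pi$. Let $K$ be the orthogonal projection of $\mathbf R^{kw}$ on $\Phi(\mathcal C)^\perp$.

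View $\mathbf R^{kw}$ as $k$ blocks of length $w$, indexed by the pairs $(v,i)$. For each block and each *label* $u\in\{-\ell,\dots,\ell\}^w$, the corresponding *atom* is the vector equal to $u$ on that block and zero elsewhere. The dictionary has one column for each of these $n$ atoms $a$:

$$x_a=\begin{pmatrix}\Pi a\\ \Lambda Ka\end{pmatrix}.$$

The weight $\Lambda$ is fixed in Lemma 4. The target associated with a $p\times D$ matrix $W$ is:

$$Y(W)=\begin{pmatrix}\omega I_D\\ W\\ 0\end{pmatrix}.$$

**Lemma 3** *Suppose the entries of $W$ have magnitude at most $2^h$, and let $W'$ be $W$ rounded to the nearest multiples of $2^{-h}$. Then the span of some $k$ dictionary columns contains all the columns of $Y(W')$. In particular, $e^*\le\|W-W'\|_F^2\le pD\,4^{-h}$ for the target $Y(W)$.*

**Proof:** Let $f_j\in\mathcal P_h$ interpolate row $j$ of $2^hW'$. By Lemma 1b, for each $v\in\Gamma$ there is $\xi_v\in\{-1,0,1\}^\ell$ with $\mathrm{dec}(\xi_v)=(1,f_1(v),\dots,f_p(v))$. In block $(v,i)$ select the atom with label $R_i\xi_v$.

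Given $g\in\mathbf R^D$, let $c\in\mathcal P_h$ interpolate $g$, and set $\zeta_v=c(v)\xi_v$. Then $\zeta\in\mathcal C$ with $F=(c,cf_1,\dots,cf_p)$, so $\pi(\zeta)=(\omega g,W'g)$. Combining the selected atoms with the coefficients $c(v)$ gives $\Phi(\zeta)$. The same combination of dictionary columns is $(\pi(\zeta),0)=Y(W')g$. ■

### 4.3 What a small selection can span

For a selection $T$, let $A_T$ be the span of its atoms, and define:
$$\mathcal C_T=\{\zeta\in\mathcal C:\Phi(\zeta)\in A_T\},\qquad U_T=\pi(\mathcal C_T).$$
Let $Q_T$ be the orthogonal projection of $\mathbf R^{D+p}$ on $U_T^\perp$.

**Lemma 4** *The weight $\Lambda$ can be chosen so that for every selection $T$ and every $y\in\mathbf R^{D+p}$:*
$$\|(I-P_T)(y,0)\|^2\ge(1-\eta)\|Q_Ty\|^2.$$

**Proof:** If $a\in A_T$ and $Ka=0$, then $a=\Phi(\zeta)$ for some $\zeta\in\mathcal C_T$, so $Q_T\Pi a=0$. Hence there is $\kappa>0$ with $\|Q_T\Pi a\|\le\kappa\|Ka\|$ for all $a\in A_T$. There are finitely many selections, so one $\kappa$ serves them all. Take $\Lambda=\kappa/\eta$. For every $a\in A_T$, by Cauchy–Schwarz:
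$$\|Q_Ty\|\le\|y-\Pi a\|+\eta\|\Lambda Ka\|\le\sqrt{1+\eta^2}\ \|(y,0)-(\Pi a,\Lambda Ka)\|.$$
Minimize over $a$ and use $1/(1+\eta^2)\ge1-\eta$. ■

**Lemma 5**

a. *Let $\omega=1$, $p=1$, $J=2$. If $|T|\le(2-6\eta)k$ then $U_T\ne\mathbf R^{D+1}$.*

b. *For any parameters, if $|T|\le Jk/4$ then $\dim U_T\le J2^\mu D$.*

**Proof:** Let $L_v=\{\zeta_v:\zeta\in\mathcal C_T\}$. This subspace is rational, because $\mathcal C_T$ is defined by rational linear conditions. The labels of $T$ in block $(v,i)$ span a space containing $R_iL_v$. Apply Lemma 2 to a rational subspace of $L_v$ of dimension $\min(J,\dim L_v)$, and sum over $v$:

$$|T|\ge(1-\eta)\,r\sum_{v\in\Gamma}\min(J,\dim L_v). \tag{5}$$

*Part a.* Suppose $U_T=\mathbf R^{D+1}$. Then some $\zeta\in\mathcal C_T$ has $F_0\ne0$. Some $\zeta'\in\mathcal C_T$, with polynomials $(F'_0,F'_1)$, has $\pi(\zeta')=(0,1)$. Thus $F'_1\ne0$, and $F'_0=0$ because it lies in $\mathcal P_h$ and vanishes on $H$.

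By Lemma 1a, both $F_0(v)$ and $F'_1(v)$ are nonzero on at least $(1-2\eta)s$ points $v$. At each such point $F(v)$ and $F'(v)$ are linearly independent, so $\dim L_v\ge2$. Now (5) gives $|T|\ge2(1-\eta)(1-2\eta)k>(2-6\eta)k$.

*Part b.* By (5), at most $s/(4(1-\eta))\le s/3$ points have $\dim L_v\ge J$. More than $\eta s$ points remain, so by Lemma 1a evaluation on them is injective on $\mathcal P_{2h}$. They therefore include a set $I$ of $2^\mu D$ points on which evaluation is injective.

It follows that $F$, and hence $\pi(\zeta)$, is a linear function of $(\zeta_v)_{v\in I}$. This gives $\dim U_T\le\sum_{v\in I}\dim L_v\le J2^\mu D$. ■

## 5 Correctness

We use three standard facts about Gaussian variables.

- **(G1)** If $\phi\ge0$ is a $\lambda$-Lipschitz function of a standard Gaussian vector and $t\ge0$, then each of the events
$$\phi>\sqrt{\mathbb E\phi^2}+\lambda t,\qquad \phi<\sqrt{\mathbb E\phi^2}-\lambda(1+t)$$
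has probability at most $e^{-t^2/2}$. This combines concentration about the mean with the bound $\mathrm{Var}\,\phi\le\lambda^2$ (Boucheron, Lugosi, and Massart 2013).
- **(G2)** If $d\le q$, the smallest singular value of a standard Gaussian $d\times q$ matrix is below $\sqrt q-\sqrt d-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).
- **(G3)** By the Chernoff bound, $\Pr[\chi^2_\nu\le\nu/4]\le(e^{3/4}/4)^{\nu/2}\le e^{-\nu/4}$.

### 5.1 Proofs of the upper bounds

Let $G$ be distributed as in Figure 1, and let $E_G(S)=\|Y_SG\|_F^2$ be the error of $S$ for the target $YG$. Write $E_1,E_2$ for $E_{G_1},E_{G_2}$. Set $\theta=\sqrt{d/q}\le\epsilon/40$. By (2), the number of selections of size at most $k'$ is at most $(en/k')^{k'}\le e^{d^2}$.

Adding zero columns to $Y$ changes nothing, so assume $N>d$. Let $\sigma_d(\cdot)$ be the $d$th largest singular value, taken to be zero if the rank is less than $d$.

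**Lemma 6** *With probability at least $1-e^{-d}$, every $S$ of size at most $k'$ satisfies $\sqrt d\,\sigma_d(Y_S)\le2\sqrt{E_G(S)}$.*

**Proof:** Fix $S$, and let $V_1$ consist of $d$ leading right singular vectors of $Y_S$. Then $E_G(S)\ge\sigma_d(Y_S)^2\|V_1^TG\|_F^2$, and $q\|V_1^TG\|_F^2$ is distributed as $\chi^2_{dq}$. By (G3) the claim fails for $S$ with probability at most $e^{-dq/4}\le e^{-2d^2}$. A union bound completes the proof. ■

The next proof treats the leading singular directions separately from the rest. This is a familiar device; see (Halko, Martinsson, and Tropp 2011; Cohen et al. 2015; Meyer et al. 2021).

**Lemma 7** *Fix a selection $S_0$ and let $\sigma=\sigma_d(Y_{S_0})$. With probability at least $1-2e^{-d}$, every $T=S_0\cup S$ with $|S|\le k'$ satisfies:*
$$(1-3\theta)\sqrt{E(T)}\le\sqrt{E_G(T)}+3\theta\sqrt d\,\sigma.$$

**Proof:** Let $(V_1\ V_2)$ be an $N\times N$ orthogonal matrix of right singular vectors of $Y_{S_0}$, with the leading $d$ in $V_1$. The matrices $G'=V_1^TG$ and $G''=V_2^TG$ are independent. By (G2) with $t=\sqrt{2d}$, we have $\sigma_d(G')\ge1-3\theta$ except with probability $e^{-d}$. Condition on such a $G'$. This one event serves all $T$.

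Now fix $T$. Since $Y_T=(I-P_T)Y_{S_0}$, we have $\|Y_TV_2\|_2\le\sigma$. Therefore
$$\phi=\|Y_TV_1G'+Y_TV_2G''\|_F=\sqrt{E_G(T)}$$
is a $(\sigma/\sqrt q)$-Lipschitz function of the standard Gaussian matrix $\sqrt q\,G''$. Its second moment is:
$$\mathbb E\phi^2=\|Y_TV_1G'\|_F^2+\|Y_TV_2\|_F^2\ge(1-3\theta)^2E(T).$$
Apply (G1) with $t=2d$, and note that $(1+2d)\sigma/\sqrt q\le3\theta\sqrt d\,\sigma$. The claim fails for $T$ with probability at most $e^{-2d^2}$. The union bound over $S$ adds at most $e^{-d}$. ■

**Lemma 8** *Let $S^*$ be an optimal selection. With probability at least $1-e^{-d}$, $\sqrt{E_G(S^*)}\le(1+2\theta)\sqrt{e^*}$.*

**Proof:** The function $\|Y_{S^*}G\|_F$ has second moment $e^*$ and is $\sqrt{e^*/q}$-Lipschitz in $\sqrt q\,G$. Apply (G1) with $t=\sqrt{2d}$. ■

**Proof of Theorem 1:** Apply Lemma 6 to $G_1$. Since $S_1$ is independent of $G_2$, we may condition on it and apply Lemma 7 to $G_2$ with $S_0=S_1$. Together they give:

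$$\sqrt{E(T)}\le\frac{\sqrt{E_2(T)}+6\theta\sqrt{E_1(S_1)}}{1-3\theta}. \tag{6}$$

Adding columns cannot increase the error, so $E_2(T)\le E_2(S_2)$. The solver guarantees $E_j(S_j)\le\alpha E_j(S^*)$. Applying Lemma 8 to both sketches gives:
$$E(T)\le\left(\frac{(1+6\theta)(1+2\theta)}{1-3\theta}\right)^2\alpha e^*\le e^{23\theta}\alpha e^*\le(1+\epsilon)\alpha e^*.$$
The last two steps use $\theta\le\epsilon/40\le1/40$ and $\ln(1+\epsilon)\ge\epsilon\ln2$. The failure probabilities add up to $5e^{-d}$. ■

**Proof of Theorem 2:** Apply Lemma 7 to $G_1$ with $S_0$ empty, so that $\sqrt d\,\sigma\le\|Y\|_F$. All errors $E(S)$ are at most $\|Y\|_F^2$. Using $E_1(S_1)\le E_1(S^*)$ and Lemma 8:
$$\sqrt{E(S_1)}\le\sqrt{E_1(S_1)}+6\theta\|Y\|_F\le\sqrt{e^*}+8\theta\|Y\|_F.$$
Since $\sqrt{E(S_1)}+\sqrt{e^*}\le2\|Y\|_F$, this gives $E(S_1)-e^*\le16\theta\|Y\|_F^2\le\epsilon\|Y\|_F^2$. ■

### 5.2 Proofs of the lower bounds

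Throughout, $\mu,\eta,J$ are constants and $h\to\infty$. In Theorems 3 and 4 the target is $Y(W)$, where $W$ is standard Gaussian. A query $g$ then reveals only $Wg$. The *view* of an algorithm consists of its random choices and the answers it has received. The following observation is standard.

**Lemma 9** *After at most $q<D$ queries there is a $D\times(D-q)$ matrix $Z$ with orthonormal columns, determined by the view, such that $WZ$ is standard Gaussian conditional on the view.*

**Proof:** By orthogonalizing the queries and adding unused ones, we may assume there are exactly $q$ and they are orthonormal. We claim that at each step, conditional on the view, the restriction of $W$ to the orthogonal complement of the queries is standard Gaussian.

This holds initially. The next query is determined by the view and lies in that complement. By rotation invariance, its answer is independent of the restriction of $W$ to the new, smaller complement. The claim follows by induction. Let $Z$ be an orthonormal basis of the final complement. ■

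**Proof of Theorem 3:** Take $\omega=p=\tau=1$, $J=2$, and $\eta\le\epsilon/6$. Then $w=2+4/\eta$ does not depend on $\mu$, and we take $\mu>w/\epsilon$. By (4), $k=\Theta(h^{\mu+1})$ and $n=\Theta(kh^w)$. For large $h$ it follows that $n\le k^{1+\epsilon}$ and $k^{1-\epsilon}\le D-1$.

With probability $1-o(1)$ the row $W$ has norm at most $2\sqrt D\le2^h$. In that event Lemma 3 gives $e^*\le D4^{-h}$.

By Lemma 5a there is a unit vector $(u,u_0)\in\mathbf R^D\times\mathbf R$ orthogonal to $U_T$. Choose it as a function of $T$. By Lemma 4:
$$E(T)\ge(1-\eta)\,\|u^T+u_0W\|^2.$$

- If $|u_0|\le1/(8\sqrt D)$, then in the event above $\|u^T+u_0W\|\ge\|u\|-1/4\ge1/2$.
- Otherwise let $z$ be a column of the matrix $Z$ of Lemma 9. Conditional on the view, $u^Tz+u_0Wz$ is normal with standard deviation $|u_0|$. Its magnitude is at least $|u_0|/h$ except with probability at most $1/h$.

So with probability $1-o(1)$ we have $E(T)\ge(1-\eta)/(64h^2D)$. For large $h$ this exceeds $2^h\cdot D4^{-h}\ge2^he^*$, and $h=k^{\Omega(1)}$. ■

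**Proof of Theorem 4:** Take $\omega=0$, $J=\lceil4C\rceil$, $\eta\le\epsilon/4$, $\mu\ge1/\epsilon$, and:
$$p=J2^\mu D/\eta,\qquad\tau=\big\lceil(D^2h)^{\beta/(1+\beta)}\big\rceil.$$
Then $\ell=\Theta(Dh)$ and $\tau\le Dh\le\ell$. By (4), $k=\Theta(D^2h/\tau)$, so $\tau=\Theta(k^\beta)$ and $\ln k=\Theta(\ln h)$. Hence $\ln n=\Theta(\tau\ln h)=\Theta(k^\beta\ln k)$.

It also follows that $k\ln n=\Theta(h^{2\mu+1}\ln h)$. Since $(2\mu+1)(1/2-\epsilon)<\mu$, for large $h$:
$$(k\ln n)^{1/2-\epsilon}\le\eta D. \tag{7}$$

With probability $1-o(1)$, all entries of $W$ have magnitude at most $2^h$ and $\|Y\|_F^2=(1+o(1))pD$. Lemma 3 then gives the first part of (3).

By Lemma 5b, $\dim U_T\le\eta p$. Since $\omega=0$, we may regard $U_T$ as a subspace of $\mathbf R^p$. Choose, as a function of $T$, a matrix $B$ with $(1-\eta)p$ orthonormal columns in $\mathbf R^p$ that are orthogonal to $U_T$. By Lemma 4, with $Z$ from Lemma 9:
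$$E(T)\ge(1-\eta)\|B^TWZ\|_F^2.$$
Conditional on the view, $B^TWZ$ is standard Gaussian. By (7) it has at least $(1-\eta)^2pD$ entries. By Chebyshev's inequality, with probability $1-o(1)$:
$$E(T)\ge(1-o(1))(1-\eta)^3pD\ge(1-\epsilon)\|Y\|_F^2.\qquad■$$

**Proof of Theorem 5:** Start with the dictionary of Theorem 4. Add $p$ new columns, the unit vectors of the $p$ rows that contained $W$. Then append $p$ zero rows to the whole dictionary. The target is:
$$Y=\begin{pmatrix}0\\ I_p\\ 0\\ 2^{-h/2}I_p\end{pmatrix},\qquad\|Y\|_F^2=(1+2^{-h})\,p.$$
We have $k\ge D\ell/\tau\ge p$. So all the new columns can be selected, and $e^*\le2^{-h}p$.

Let $G$ be as in the theorem. By (7) it has at most $D$ columns. Write $G=WA$, where $W$ has $D$ orthonormal columns and $\|A\|_F=\|G\|_F$. Let $S(G)$ be the selection that Lemma 3 gives for $W$. Its error for the target $YG$ is at most:
$$\|(W-W')A\|_F^2+2^{-h}\|G\|_F^2\le(1+pD2^{-h})\,2^{-h}\|G\|_F^2.$$
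Because of the appended rows, every selection has error at least $2^{-h}\|G\|_F^2$. Thus $S(G)$ is within a factor $1+o(1)$ of optimal.

A union $T$ of at most $C$ such selections has at most $Ck$ columns, none of them new. By Lemmas 4 and 5b:
$$E(T)\ge(1-\eta)(p-\dim U_T)\ge(1-\eta)^2p\ge(1-\epsilon)\|Y\|_F^2.\qquad■$$

## 6 Bounds on Sub-optimality

The proof of (6) uses only the sizes of $S_1,S_2$ and the independence of $S_1$ from $G_2$. So (6) also holds for a solver with no guarantee, such as a greedy method.

The search algorithms of (Wan and Schweitzer 2021) report a lower bound $l_{\min}$ on the optimal error of the problem they solve. Suppose the second call reports such a value. Then $l_{\min}\le E_2(S^*)$. By (6) and Lemma 8, with probability at least $1-4e^{-d}$:

$$E(T)-e^*\le\left(\frac{\sqrt{E_2(T)}+6\theta\sqrt{E_1(S_1)}}{1-3\theta}\right)^2-\frac{l_{\min}}{(1+2\theta)^2}. \tag{8}$$

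The right side is computed from the dictionary and the two sketches. A search on the small problems therefore bounds the sub-optimality for the full target without reading it again.

## 7 Concluding remarks

Multi-target selection reduces to about $\sqrt{k\log n}$ targets at the price of doubling the number of columns. A smaller factor does not improve the exponent of the known linear bound, and a larger constant factor does not improve the square root.

The result has a statistical reading. The columns of $\sqrt q\,YG$ are independent samples from a centered Gaussian with covariance $YY^T$, and $E(S)$ is the expected error on a fresh sample. So $O(\sqrt{k\log n}/\epsilon^2)$ Gaussian samples suffice to learn $2k$ shared features that compete with the best $k$. This can be far fewer samples than the dimension of the subspace being learned.

The results concern the number of targets and do not remove the NP-hardness of the reduced problems. The lower bounds match the upper bounds in the exponent but not up to constant factors, and the hard dictionaries are highly coherent. We have not optimized the constant or the dependence on $\epsilon$ in (2). It remains open how few combinations suffice when $k^{1+\Omega(1)}$ columns may be returned.
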